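# A Synchronization Game for the Precision of Koopman-like Lifted Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tightly a nonlinear control system can be abstracted, for all time, by a finite-dimensional linear system with a disturbance and arbitrary lifting and output maps. An abstraction has precision $\varepsilon$ if, in the simulation preorder, it lies between a slightly perturbed plant and the plant with one-step errors of size $\varepsilon$. Consider a continuous plant on a compact invariant set, with compact convex input set. Among abstractions with spectral radius at most one and some slack in their disturbance set, the infimal precision is proved to equal the value of a synchronization game between two copies of the plant. If the plant has an asymptotically stable operating point with dense reachable set, the game decides whether the infimum is zero even without these two restrictions. For autonomous plants on connected sets, the value is zero exactly when there is a single Conley attractor.

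*Keywords:* Koopman operator, Simulation relation, Abstraction, Synchronization, Fading memory.

## 1. Introduction

Koopman methods replace a nonlinear plant by a linear system in a lifted space (Williams et al., 2015; Korda and Mezić, 2018). Adding a disturbance set to the linear model turns it into a sound over-approximation (Balim et al., 2023). Aspeel and Ozay (2024) placed such models in a general class of *lifted systems*, with possibly nonlinear output maps. They ordered this class by a simulation relation that transfers control guarantees. Their preorder compares two given models. It leaves open how close to the plant a linear model can get when its dimension, lifting function and output map are all free.

The known answers concern other notions of closeness.

- For exact immersions of autonomous flows, Liu, Ozay and Sontag (2023) rule out continuous one-to-one linear immersions when trajectories are precompact and there are several, but countably many, limit sets. They also show that discontinuous immersions can escape this obstruction.
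- For plants with inputs, Shang et al. (2026) and Heeg and Worthmann (2026) show that exact embeddings with linear state recovery force a nearly linear structure.
- On the positive side, a linear system with a nonlinear readout approximates any plant with fading memory (Boyd and Chua, 1985; Bainier et al., 2026). This excludes, for instance, chaotic plants and rotations.

We measure closeness as in the theory of robustly complete abstractions (Liu, 2017). The model must simulate a slightly perturbed plant, and must be simulated by the plant with one-step errors of size $\varepsilon$. Then every policy that enforces a specification despite such errors also enforces it on the model. Thus $\varepsilon$ bounds a one-step error at all times, rather than a distance between trajectories. Finite transition systems achieve every $\varepsilon>0$. We determine what linear dynamics can achieve.

*Contribution:* We introduce a game in which two copies of the plant receive the same adversarial input, and one copy must catch the other using corrections of size $\varepsilon$. For continuous plants on a compact invariant set with compact convex input set, we prove the following.

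1. The value of the game equals the infimal precision of linear abstractions that have spectral radius at most one and slack in their disturbance set (Theorem 1). The lower bound covers every dimension and discontinuous lifting and output maps.
2. Suppose the plant has an asymptotically stable operating point with dense reachable set. Then arbitrarily precise linear abstractions exist, with neither restriction imposed, if and only if the value is zero (Theorem 2).
3. For an autonomous plant on a connected set, the value is zero if and only if there is a single Conley attractor (Theorem 3). In this setting multiple attractors are the only obstruction, and chaos is none.

We also show that every $d$-dimensional linear lifted model of the Duffing example of Aspeel and Ozay makes a one-step error of fixed size within $O(d)$ steps.

The output maps that we construct are in general discontinuous, and Section 5 shows that this can be unavoidable. We make no claim about the cost of controller synthesis on these models. Forgetting a state by synchronization is a familiar idea in automata theory (Volkov, 2008), as is synchronization by small feedback in the control of chaos (Lai and Grebogi, 1993).

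*Notation:* The Euclidean norm is $|\cdot|$, closure is $\operatorname{cl}$, and $\operatorname{spr}(A)$ is the spectral radius of $A$. For a set $W$, we write $E_W:=\operatorname{span}(W-W)$. Set-valued maps are denoted by $\rightrightarrows$, and pre-images by $g^{-1}[\cdot]$.

## 2. Background on Lifted Systems and Abstractions

The following assumption is in force, except in Section 5.1.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^n$ is nonempty and compact. The set $\mathcal U\subseteq\mathbb R^m$ is nonempty, compact and convex. The plant $f:\mathcal X\times\mathcal U\to\mathcal X$ is continuous.

The plant is *autonomous* if $\mathcal U$ is a point. For $\varepsilon\ge0$, the perturbed plant $\mathsf{Sys}_\varepsilon$ has the dynamics
$$x(t+1)\in F_\varepsilon(x(t),u(t)),\qquad F_\varepsilon(x,u):=\{x'\in\mathcal X:|x'-f(x,u)|\le\varepsilon\}.$$

The next two definitions are due to Aspeel and Ozay (2024).

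**Definition 1.** A *lifted system* of dimension $d$ consists of a lifting function $\psi:\mathbb R^n\to\mathbb R^d$, a dynamics $F:\mathbb R^d\times\mathcal U\rightrightarrows\mathbb R^d$, and an output map $g:\mathbb R^d\to\mathbb R^n$ with $g\circ\psi=\mathrm{id}$. Its *trajectories* satisfy $z(0)\in\psi(\mathcal X)$ and $z(t+1)\in F(z(t),u(t))$. Their outputs are $g(z(t))$.

We regard $\mathsf{Sys}_\varepsilon$ as a lifted system with $\psi=g=\mathrm{id}$.

**Definition 2.** We write $\mathsf{LS}_Y\preceq\mathsf{LS}_Z$ if there is a refinement map $\rho:\mathbb R^{d_Z}\rightrightarrows\mathbb R^{d_Y}$ such that

- (a) $\psi_Y(x)\in\rho(\psi_Z(x))$ for all $x\in\mathcal X$;
- (b) $F_Y(\rho(z),u)\subseteq\rho(F_Z(z,u))$ for all $z\in g_Z^{-1}[\mathcal X]$ and $u\in\mathcal U$;
- (c) $g_Y(\rho(z))\subseteq\{g_Z(z)\}$ for all $z$.

The original definition has a fourth condition on blocking states, which is vacuous for the systems considered here. If $\mathsf{LS}_Y\preceq\mathsf{LS}_Z$, then an output-feedback policy that enforces a specification on $\mathsf{LS}_Z$ also enforces it on $\mathsf{LS}_Y$ (Aspeel and Ozay, 2024, Sec. 3.2).

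**Definition 3.** A lifted system $\mathsf{LS}$ is *LTI* if $F(z,u)=Az+Bu+W$ for a nonempty convex set $W$. No regularity is required of $\psi$ or $g$. The system $\mathsf{LS}^{-\delta}$ is obtained by replacing $W$ with
$$W^{-\delta}:=\{w: w+e\in W\text{ for all }e\in E_W\text{ with }|e|\le\delta\}.$$

**Definition 4.** An LTI lifted system $\mathsf{LS}$ is an *$\varepsilon$-abstraction* if, for some $\delta>0$,
$$\mathsf{Sys}_\delta\preceq\mathsf{LS}\preceq\mathsf{Sys}_\varepsilon. \tag{1}$$
It is *strict* if moreover $\mathsf{Sys}_\delta\preceq\mathsf{LS}^{-\delta}$ for some $\delta>0$. The *best precision* is
$$\varepsilon_{\rm LTI}:=\inf\{\varepsilon:\text{there is a strict $\varepsilon$-abstraction with }\operatorname{spr}(A)\le1\}.$$

The margin $\delta$ may be arbitrarily small, but it must be positive. Otherwise every autonomous plant would have the tautological model that stores $(x(0),t)$ and outputs $f^t(x(0))$. Strictness says that the simulation does not rely on disturbances at the relative boundary of $W$. The spectral condition excludes exponentially growing modes and allows integrators.

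The two relations in (1) have concrete descriptions.

**Lemma 1.** Let $\mathsf{LS}$ be an LTI lifted system.

(i) $\mathsf{Sys}_\delta\preceq\mathsf{LS}$ if and only if there is a set $H$, with $\psi(\mathcal X)\subseteq H\subseteq g^{-1}[\mathcal X]$, that has the following property. For all $z\in H$, $u\in\mathcal U$ and $x^+\in F_\delta(g(z),u)$, some $w\in W$ gives $z^+:=Az+Bu+w\in H$ and $g(z^+)=x^+$.

(ii) $\mathsf{LS}\preceq\mathsf{Sys}_\varepsilon$ if and only if the output of every trajectory of $\mathsf{LS}$ is a trajectory of $\mathsf{Sys}_\varepsilon$ under the same input.

*Proof.* (i) Condition (c) forces $\rho(z)\subseteq\{g(z)\}$. Given $\rho$, take $H=\{z\in g^{-1}[\mathcal X]:\rho(z)\ne\emptyset\}$. Given $H$, take $\rho(z)=\{g(z)\}$ on $H$ and $\rho(z)=\emptyset$ elsewhere.

(ii) Given $\rho$, conditions (a)–(c) show by induction that $z(t)\in\rho(g(z(t)))$ and $g(z(t+1))\in F_\varepsilon(g(z(t)),u(t))$. Conversely, let $\rho(x)$ be the set of reachable lifted states with output $x$. ∎

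## 3. Abstractions and Synchronization

We first define the game and state the main theorem. The two inequalities are proved in Subsections 3.2 and 3.3. Subsection 3.4 treats abstractions that need not be strict or have $\operatorname{spr}(A)\le1$.

### 3.1 The synchronization game

A position is a pair $(x,y)\in\mathcal X^2$, consisting of a *leader* and a *follower*. In each round, an adversary picks $u\in\mathcal U$ and $x^+\in F_\delta(x,u)$. The follower then picks $y^+\in F_\varepsilon(y,u)$.

**Definition 5.** Let $C^0_{\delta,\varepsilon}$ be the diagonal of $\mathcal X^2$, and let
$$C^{k+1}_{\delta,\varepsilon}:=\{(x,y):\forall u\in\mathcal U\ \ \forall x^+\in F_\delta(x,u)\ \ \exists y^+\in F_\varepsilon(y,u):(x^+,y^+)\in C^k_{\delta,\varepsilon}\}.$$

By backward induction, $C^k_{\delta,\varepsilon}$ is the set of positions from which the follower has a strategy that makes the two states equal after $k$ rounds. These sets decrease with $\delta$ and increase with $\varepsilon$. When $\delta\le\varepsilon$, they also increase with $k$.

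Only pairs with a common origin need to be synchronized. Let $X^t_\delta(x_0)$ be the set of states that $\mathsf{Sys}_\delta$ can reach from $x_0$ in exactly $t$ steps, under any inputs.

**Definition 6.** The set of *cousins* is $R:=\bigcap_{\delta>0}R_\delta$, where
$$R_\delta:=\bigcup_{x_0\in\mathcal X,\ t\ge0}X^t_\delta(x_0)\times X^t_\delta(x_0).$$
The *value* of the game is
$$\varepsilon_{\rm sync}:=\inf\Big\{\varepsilon\ge0:R\subseteq\bigcup_k C^k_{0,\varepsilon}\Big\}.$$

The value depends only on the plant, and it is at most the diameter of $\mathcal X$.

**Theorem 1.** Under Assumption 1,
$$\varepsilon_{\rm LTI}=\varepsilon_{\rm sync}.$$
For every $\varepsilon>\varepsilon_{\rm sync}$, there is a strict $\varepsilon$-abstraction in which $\psi$ is linear, $W$ is a box, and $A$ has eigenvalues in $\{0,1\}$.

**Remark 1.** Invariant sets give lower bounds on the value. Suppose that $K\subseteq\mathcal X^2$ meets $R$ and avoids the diagonal. Suppose also that for each $(x,y)\in K$ some $u$ satisfies $\{f(x,u)\}\times F_\varepsilon(y,u)\subseteq K$. By induction, $K$ avoids every $C^k_{0,\varepsilon}$, so $\varepsilon_{\rm sync}\ge\varepsilon$. Informally, the obstruction to a precise linear abstraction is that the plant can store a bit of its past despite noise.

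### 3.2 From abstractions to strategies

We will need room to perturb inputs. For every $\gamma>0$, there are a map $u\mapsto\hat u$ on $\mathcal U$ and a number $\eta>0$ such that
$$\hat u+v\in\mathcal U\quad\text{and}\quad|f(x,\hat u+v)-f(x,u)|\le\gamma \tag{2}$$
for all $x\in\mathcal X$, $u\in\mathcal U$, and $v\in E_{\mathcal U}$ with $|v|\le\eta$. To see this, take $\hat u=(1-\theta)u+\theta u_c$, with $u_c$ in the relative interior of $\mathcal U$ and $\theta>0$ small, and use uniform continuity.

The next lemma is an algebraic form of null controllability with small inputs (cf. Sontag, 1984). It is proved in Appendix A.

**Lemma 2.** If $\operatorname{spr}(A)\le1$ and $\kappa>0$, there are $M\ge1$ and real numbers $r_0,\dots,r_{M-1}$ with $|r_k|\le\kappa$ such that $A^M+\sum_{k<M}r_kA^k=0$.

**Proposition 1.** If there is a strict $\varepsilon$-abstraction with $\operatorname{spr}(A)\le1$, then $\varepsilon_{\rm sync}\le\varepsilon$.

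*Proof.* Choose $\delta>0$ with $\mathsf{Sys}_\delta\preceq\mathsf{LS}^{-\delta}$, and let $H$ be the set given by Lemma 1(i) for this relation. Fix $\gamma\in(0,\delta]$, and take $\hat u$ and $\eta$ from (2).

Let $(x,y)\in R$ with $x\ne y$. Since $R\subseteq R_\delta$, two trajectories of $\mathsf{LS}^{-\delta}$ with the same initial state reach, at some time $T\ge1$, states $z,z'\in H$ with $g(z)=x$ and $g(z')=y$. By linearity,
$$e:=z'-z=\sum_{i<T}A^i(Ba_i+b_i),\qquad a_i\in E_{\mathcal U},\ b_i\in E_W.$$

Apply Lemma 2 to $A^T$, with $\kappa$ so small that $\kappa|a_i|\le\eta$ and $\kappa|b_i|\le\delta$ for all $i$. Put $N=TM$. For $j=Tk+i$ with $0\le k<M$ and $0\le i<T$, put $v_j=r_ka_i$ and $\omega_j=r_kb_i$. Then
$$A^Ne+\sum_{j<N}A^j(Bv_j+\omega_j)=\Big(A^{TM}+\sum_{k<M}r_kA^{Tk}\Big)e=0. \tag{3}$$

The follower maintains two lifted states: $z\in H$, whose output is the leader, and $z'$, whose output is the follower. Consider the round after which $j$ rounds remain, and let $u$ be the adversary's input.

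By (2), the leader's successor $f(g(z),u)$ belongs to $F_\delta(g(z),\hat u)$. Hence some $w\in W^{-\delta}$ gives
$$z^+=Az+B\hat u+w\in H,\qquad g(z^+)=f(g(z),u).$$
Set
$$z'^+=Az'+B(\hat u+v_j)+(w+\omega_j).$$
This is a transition of $\mathsf{LS}$, because $\hat u+v_j\in\mathcal U$ and $w+\omega_j\in W$. Lemma 1(ii) and (2) give
$$g(z'^+)\in F_\varepsilon(g(z'),\hat u+v_j)\subseteq F_{\varepsilon+\gamma}(g(z'),u).$$
The follower moves to $g(z'^+)$.

By (3), the two lifted states are equal after $N$ rounds, and so are their outputs. Thus $(x,y)\in C^N_{0,\varepsilon+\gamma}$. Letting $\gamma\to0$ concludes the proof. ∎

### 3.3 From strategies to abstractions

We first make the capture time uniform and allow a perturbed leader.

**Lemma 3.** (i) The set $R$ is compact, and each of its neighborhoods in $\mathcal X^2$ contains some $R_\delta$.

(ii) If $\varepsilon>\varepsilon_{\rm sync}$, there are $\delta\in(0,\varepsilon]$ and $N\ge1$ with $R_\delta\subseteq C^N_{\delta,\varepsilon}$.

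*Proof.* (i) An off-diagonal pair in $R_\delta$ is reached in at least one step. By altering the last step, each of its components can be moved by up to $\delta$ within $\mathcal X$, and the resulting pair is in $R_{2\delta}$. The diagonal lies in every $R_\delta$. Hence $\operatorname{cl}R_\delta\subseteq R_{2\delta}$. So $R$ is the intersection of the nested compact sets $\operatorname{cl}R_\delta$, which gives both claims.

(ii) Pick $\varepsilon_1\in(\varepsilon_{\rm sync},\varepsilon)$. We claim that for each $k$ there is $\delta_k>0$ with this property: every pair in $\mathcal X^2$ that is componentwise within $\delta_k$ of a pair in $C^k_{0,\varepsilon_1}$ belongs to $C^{k+1}_{\delta_k,\varepsilon}$.

For $k=0$, uniform continuity lets the follower choose $y^+=x^+$ when $\delta_0$ is small. Given $\delta_k$, choose $\delta_{k+1}\in(0,\delta_k/2]$ such that
$$|x-x'|\le\delta_{k+1}\ \Rightarrow\ |f(x,u)-f(x',u)|\le\min\{\delta_k/2,\ \varepsilon-\varepsilon_1\}\quad\text{for all }u.$$
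Let $(x',y')$ be within $\delta_{k+1}$ of $(x,y)\in C^{k+1}_{0,\varepsilon_1}$. Let the adversary pick $u$ and $x'^+\in F_{\delta_{k+1}}(x',u)$. There is $y^+\in F_{\varepsilon_1}(y,u)$ with $(f(x,u),y^+)\in C^k_{0,\varepsilon_1}$. Then $y^+\in F_\varepsilon(y',u)$ and $|x'^+-f(x,u)|\le\delta_k$. Therefore
$$(x'^+,y^+)\in C^{k+1}_{\delta_k,\varepsilon}\subseteq C^{k+1}_{\delta_{k+1},\varepsilon},$$
which proves the claim.

The interiors in $\mathcal X^2$ of the sets $C^{k+1}_{\delta_k,\varepsilon}$ therefore cover $R$. By (i), finitely many of them cover $R_\delta$ for all small $\delta$. Take $N$ to be the largest of their indices $k+1$, and take such a $\delta$ smaller than $\varepsilon$ and their $\delta_k$. ∎

In the construction below, the disturbance carries a *claim* about the next state. The linear dynamics records recent claims and inputs. The output map follows the claims as long as they are consistent with the plant. It recovers from inconsistent claims by playing the game.

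**Proposition 2.** Let $0<\delta\le\varepsilon$ and $N\ge1$, and suppose $R_\delta\subseteq C^N_{\delta,\varepsilon}$. Then there is a strict $\varepsilon$-abstraction of dimension $n+1+2N(n+m)$, of the form stated in Theorem 1.

*Proof.* *Dynamics.* Let $Q$ be a box containing the closed $\delta$-neighborhood of $\mathcal X$. The lifted state has four parts:

- a constant, initialized at $x_0$;
- a counter, initialized at $0$ and increased by one at each step;
- a shift register holding the last $2N$ claims, whose new entry $c(t+1)\in Q$ is supplied by the disturbance;
- a shift register holding the last $2N$ inputs.

Both registers start at zero, so $\psi(x)=(x,0,\dots,0)$. The set $W$ is the box that equals $\{1\}$ in the counter coordinate, $Q$ in the newest claim, and $\{0\}$ elsewhere. The matrix $A$ is the direct sum of an identity and two nilpotent shifts. We put $c(0):=x_0$.

*Strategy.* Fix a positional strategy on $C^N_{\delta,\varepsilon}$ as follows. On the diagonal, the follower copies the leader's move. Elsewhere, it moves so as to decrease the least $k$ for which the position is in $C^k_{\delta,\varepsilon}$. After $N$ rounds the position is on the diagonal.

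*Leaders.* For each $s\in\{0,N,2N,\dots\}$, define a sequence $\ell_s(s),\dots,\ell_s(s+N)$. Let $\ell_s(s)=c(s)$ if $c(s)\in X^s_\delta(x_0)$. Otherwise, let $\ell_s(s)$ be a point of $X^s_\delta(x_0)$ that depends only on $(x_0,s)$. For $s\le t<s+N$, let
$$\ell_s(t+1)=\begin{cases}c(t+1)&\text{if }c(t+1)\in F_\delta(\ell_s(t),u(t)),\\ f(\ell_s(t),u(t))&\text{otherwise.}\end{cases}$$
Thus $\ell_s$ follows $\mathsf{Sys}_\delta$ under the actual inputs, and $\ell_s(t)\in X^t_\delta(x_0)$.

*Output.* Let $y(0)=x_0$. From time $s$ to time $s+N$, let $y$ play the strategy against the leader $\ell_s$. This is well defined by induction on $s$. Indeed, if $y(s)\in X^s_\delta(x_0)$, then $(\ell_s(s),y(s))\in R_\delta$, and hence
$$y(s+N)=\ell_s(s+N)\in X^{s+N}_\delta(x_0). \tag{4}$$

We now check that $y(t)$ is a function of $z(t)$. For $t<N$, the state $z(t)$ contains the entire history. For $N\le s\le t<s+N$, equation (4) gives $y(s)=\ell_{s-N}(s)$. So $y(t)$ is determined by $x_0$, $t$, the claims $c(s-N),\dots,c(t)$, and the inputs $u(s-N),\dots,u(t-1)$. All of these are stored in $z(t)$.

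We may therefore define $g(z(t))=y(t)$ on reachable states. Set $g(\psi(x))=x$ for all $x\in\mathbb R^n$, and extend $g$ arbitrarily.

*The two relations.* Every move of $y$ is a transition of $\mathsf{Sys}_\varepsilon$, so $\mathsf{LS}\preceq\mathsf{Sys}_\varepsilon$ by Lemma 1(ii).

Let $H$ be the set of states reached when the claims form a trajectory of $\mathsf{Sys}_\delta$ from $x_0$ under the actual inputs. In that case $\ell_s(t)=c(t)$ and $y(t)=c(t)$ throughout. Any $x^+\in F_\delta(c(t),u)$ can be used as the next claim, and the corresponding disturbance lies in $W^{-\delta}$. Lemma 1(i) gives $\mathsf{Sys}_\delta\preceq\mathsf{LS}^{-\delta}$, and hence also $\mathsf{Sys}_\delta\preceq\mathsf{LS}$. ∎

*Proof of Theorem 1.* Proposition 1 gives $\varepsilon_{\rm sync}\le\varepsilon_{\rm LTI}$. Lemma 3(ii) and Proposition 2 give the opposite inequality and the stated form. ∎

### 3.4 Unrestricted LTI dynamics

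An unstable mode cannot be cancelled by small inputs after it has been excited, so the proof of Proposition 1 fails when $\operatorname{spr}(A)>1$. However, the mode can be cancelled in advance. The next lemma, proved in Appendix A, says that any finite input word can be hidden from a linear system by a small signal around it.

**Lemma 4.** Let $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$ be arbitrary. Let $p_0,\dots,p_{T-1}\in E_{\mathcal U}$, with $T\ge1$ and $p_i:=0$ for all other $i$. Let $M\ge1$ and $L=M+T-1$. Then there are a delay $s\in\{0,\dots,M-1\}$ and vectors $v(t)\in E_{\mathcal U}$, equal to zero for $t\ge L$, such that
$$|v(t)|\le\sqrt{d/M}\,\sum_i|p_i|\qquad\text{and}\qquad\sum_{t<L}A^{L-1-t}B\,\big(p_{t-s}+v(t)\big)=0.$$

To use this lemma, the plant must tolerate the small signal that precedes the word.

**Assumption 2.** For some $\bar u\in\mathcal U$, the map $f(\cdot,\bar u)$ has a locally asymptotically stable fixed point $x^*$. The states that the plant can reach from $x^*$ are dense in $\mathcal X$.

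We use the standard robustness of asymptotic stability. For every neighborhood of $x^*$, there is $\beta>0$ such that all trajectories of $\mathsf{Sys}_\beta$ from $x^*$ under the constant input $\bar u$ remain in that neighborhood.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent:

- (a) For every $\varepsilon>0$ there is an $\varepsilon$-abstraction, with arbitrary $A$ and not necessarily strict.
- (b) $\varepsilon_{\rm sync}=0$.

*Proof.* Theorem 1 shows that (b) implies (a). Assume (a), and fix $(x,y)\in\mathcal X^2$ and $\varepsilon>0$. We show that $(x,y)\in C^N_{0,\varepsilon}$ for some $N$.

*Choice of parameters.* Choose $\gamma>0$ such that $|y'-y|\le\gamma$ implies $|f(y',u)-f(y,u)|\le\varepsilon/2$ for all $u$. Choose an input word $b$ that steers $x^*$ to within $\gamma/2$ of $y$. By robustness and continuity, there is $\beta\in(0,\varepsilon/2]$ with the following property:

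> (P) Every trajectory of $\mathsf{Sys}_\beta$ from $x^*$ that receives $\bar u$ for any number of steps, and then $b$, ends within $\gamma$ of $y$.

Take a $(\beta/2)$-abstraction $\mathsf{LS}$ of dimension $d$, with $\mathsf{Sys}_\delta\preceq\mathsf{LS}$ for some $\delta>0$. Choose a word $a$ that steers $x^*$ to within $\delta/2$ of $x$. By prefixing copies of $\bar u$, give $a$ and $b$ a common length $T\ge1$.

Take $\hat u$ and $\eta$ from (2) for the accuracy $\min\{\delta,\beta\}/2$. Apply Lemma 4 to $p_i=\hat b_i-\hat a_i$, with $M$ so large that $|v(t)|\le\eta$.

*Two lifted trajectories.* Let $u(\cdot)$ consist of $s$ copies of $\bar u$, then $a$, and then the adversary's inputs. Let $u'(\cdot)$ be the same sequence with $b$ in place of $a$.

Let $\xi$ start at $x^*$ and follow the plant under $u$, except that it is reset to $x$ at time $s+T$. By (2), $\xi$ is a trajectory of $\mathsf{Sys}_\delta$ under the inputs $\hat u(t)$. Lemma 1(i) yields a trajectory $z$ of $\mathsf{LS}$ from $\psi(x^*)$ with inputs $\hat u(t)$ and output $\xi$. Its disturbances $w(t)$ are chosen without knowledge of later inputs.

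Let $z'$ have the same initial state and the same disturbances, and the inputs
$$\hat u(t)+p_{t-s}+v(t)=\hat u'(t)+v(t)\in\mathcal U.$$
By Lemma 1(ii) and (2), its output $\xi'$ is a trajectory of $\mathsf{Sys}_\beta$ under $u'$. Property (P) gives $|\xi'(s+T)-y|\le\gamma$. Lemma 4 gives $z'(t)=z(t)$ for all $t\ge L$, and $L\ge s+T$.

*The strategy.* Start the game at time $s+T$. From then on $u=u'$, and $\xi$ is the leader. In each round, the follower moves to the next value of $\xi'$. Its first correction has size at most $\beta+\varepsilon/2\le\varepsilon$, and the later ones have size at most $\beta$. The two states are equal at time $L+1$. ∎

## 4. Evaluating $\varepsilon_{\rm sync}$

If plant trajectories with a common input converge to each other uniformly, the follower can wait and then jump, so $\varepsilon_{\rm sync}=0$. This is the fading memory case. We now give two classes of plants that go beyond it.

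### 4.1 Autonomous plants

A *trapping region* is a nonempty set $P$, open in $\mathcal X$, with $f(\operatorname{cl}P)\subseteq P$. Its *attractor*, in the sense of Conley (1978), is $\bigcap_kf^k(\operatorname{cl}P)$. The global attractor $\Lambda:=\bigcap_kf^k(\mathcal X)$ is always one of these. For example, a stable cycle that surrounds a repelling point of $\mathcal X$ is a second attractor, distinct from $\Lambda$.

**Theorem 3.** Let Assumption 1 hold, let the plant be autonomous, and let $\mathcal X$ be connected. Then $\varepsilon_{\rm LTI}=\varepsilon_{\rm sync}=0$ if and only if $\Lambda$ is the only attractor.

*Proof.* Suppose that a trapping region $P$ has an attractor other than $\Lambda$. Let $O$ be the open set of points whose orbits enter $P$. If $O=\mathcal X$, compactness gives $f^k(\mathcal X)\subseteq P$ for some $k$, and the attractor of $P$ would be $\Lambda$. So $O\neq\mathcal X$, and connectedness provides a point $x_0\in\operatorname{cl}O\setminus O$.

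The orbit of $x_0$ stays outside $O$. Since $f(x_0)\in\operatorname{cl}O$, an arbitrarily small error in the first step sends it into $O$. It then eventually enters the compact set $K:=f(\operatorname{cl}P)\subseteq P$. Hence every $R_\delta$ meets the compact set $(\mathcal X\setminus O)\times K$. By Lemma 3(i), so does $R$.

From such a pair, the leader never enters $P$. The follower never leaves $P$ if $\varepsilon<\operatorname{dist}(K,\mathcal X\setminus P)$. Thus $\varepsilon_{\rm sync}\ge\operatorname{dist}(K,\mathcal X\setminus P)>0$.

Conversely, suppose that $\Lambda$ is the only attractor, and fix $\varepsilon>0$. We use the classical argument that chain transitivity and connectedness imply chain mixing (see Richeson and Wiseman, 2008). For $t\ge1$, let $Y_t(a)$ be the set of points reachable from $a$ in $t$ steps with errors strictly less than $\varepsilon$. It is open in $\mathcal X$. The union $\bigcup_{t\ge1}Y_t(a)$ is a trapping region, so it contains $\Lambda$. This holds for every $a\in\mathcal X$.

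Fix $a\in\Lambda$, and let $p=\gcd\{t:a\in Y_t(a)\}$. For $b\in\Lambda$, all $t$ with $b\in Y_t(a)$ are congruent modulo $p$, because $a$ is reachable from $b$. This residue is locally constant on $\Lambda$. The set $\Lambda$ is connected, being a nested intersection of compact connected sets. Since $a$ has residue $0$ and $f(a)$ has residue $1$, we get $p=1$. Hence $a\in Y_t(a)$ for all large $t$.

By compactness, $V:=Y_1(a)\cup\dots\cup Y_k(a)$ contains $\Lambda$ for some $k$. Let $x,y\in\mathcal X$. Since $a$ is reachable from $y$, we have $V\subseteq Y_N(y)$ for all large $N$. Also $f^N(x)\in V$ for all large $N$. The leader's motion is known in advance, so $(x,y)\in C^N_{0,\varepsilon}$ for such $N$. ∎

**Corollary 1.** In the setting of Theorem 3, $\varepsilon_{\rm LTI}=0$ if some orbit has $\omega$-limit set $\mathcal X$, or if $f$ preserves a finite measure of full support.

*Proof.* Let $P$ be a trapping region. In the first case, that orbit eventually stays in $f(\operatorname{cl}P)$, so $P=\mathcal X$. In the second case, the open set $f^{-1}[P]\setminus\operatorname{cl}P$ has measure zero and is therefore empty. Then $\operatorname{cl}P=f^{-1}[P]$ is open and closed, so it equals $\mathcal X$. In both cases the attractor of $P$ is $\Lambda$. ∎

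This covers the logistic map $4x(1-x)$ on $[0,1]$, and every continuous area-preserving map of the torus.

### 4.2 Nonexpansive plants

**Proposition 3.** Let Assumption 1 hold. Suppose that $\mathcal X$ has a geodesic metric $\mu$ with $|x-y|\le\mu(x,y)\le c|x-y|$ for some $c\ge1$, and that each $f(\cdot,u)$ is nonexpansive for $\mu$. Then for every $\varepsilon\in(0,1]$ there is a strict $\varepsilon$-abstraction with $\operatorname{spr}(A)=1$ and dimension $O(1/\varepsilon)$. If $\mathcal X$ is convex and $\mu$ is Euclidean, $g$ can be chosen continuous.

*Proof.* Put $\delta=\varepsilon/(2c)$. Let the follower move from $f(y,u)$ toward $x^+$ along a geodesic, by $\varepsilon$ or until it arrives. Each round ends in capture or lowers the distance by at least $\varepsilon/2$. So $C^N_{\delta,\varepsilon}=\mathcal X^2$ for some $N=O(1/\varepsilon)$, and Proposition 2 applies.

In the convex case, use this strategy in the proof of Proposition 2. Since all pairs are winning, the leaders may start anywhere. Let $\Pi$ be the projection onto $\mathcal X$, and put $\ell_s(s)=\Pi c(s)$. Obtain $\ell_s(t+1)$ by moving from $f(\ell_s(t),u(t))$ toward $\Pi c(t+1)$, by $\delta$ or until arrival.

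All these operations are continuous, and the counter takes integer values. So $g$ is continuous on the closed set formed by the reachable states and $\psi(\mathbb R^n)$. It extends continuously by Tietze's theorem. ∎

Examples include saturated integrators, and attitude kinematics $x^+=\Omega(u)x$ on a sphere or on $SO(3)$, where $\Omega(u)$ is a rotation depending continuously on $u$.

## 5. Examples and Discussion

### 5.1 The Duffing oscillator

Aspeel and Ozay (2024) consider $\mathcal X=[-2,2]\times[-3,3]$, $\mathcal U=[-50,50]$ and
$$f(x,u)=\big(x_1+0.1x_2,\ \ x_2+0.1(2x_1-2x_1^3-0.5x_2+u)\big).$$
Here $\mathcal X$ is not invariant, but Lemma 4 applies directly.

**Proposition 4.** There are constants $\varepsilon_0,C>0$ with the following property. Every LTI lifted system of dimension $d$, with arbitrary $A,B,W,\psi,g$, has a trajectory whose output satisfies
$$x(0),\dots,x(t)\in\mathcal X\quad\text{and}\quad|x(t+1)-f(x(t),u(t))|>\varepsilon_0$$
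for some $t<Cd$.

*Proof.* For $u=0$, the equilibria $(\pm1,0)$ are exponentially stable, since their Jacobian has eigenvalues of modulus $\sqrt{0.99}$. The following word $p$ of length $11$ steers $(-1,0)$ to $(1,0)$ in the interior of $\mathcal X$. Apply $u=20$ once, then $u=1-2x_1+2x_1^3$ nine times, and then $u=-19.576$. Its entries satisfy $|p_i|\le20$.

By robustness, there is $\beta\in(0,1]$ such that runs from $(-1,0)$ with one-step errors at most $\beta$ behave as follows.

- Under zero input, they stay within $1/2$ of $(-1,0)$.
- Under the input $p_{t-s}$, for any delay $s$, they stay in $\mathcal X$, and they are within $1/2$ of $(1,0)$ at all times $t\ge s+11$.

Put $\varepsilon_0=\beta/2$. Apply Lemma 4 with $M=\lceil220^2d/\beta^2\rceil$, so that $|v(t)|\le\beta$. Fix $w\in W$. Run the lifted system from $\psi(-1,0)$ with this constant disturbance twice: once with zero input, and once with input $p_{t-s}+v(t)\in\mathcal U$. The two lifted states are equal at time $L=M+10=O(d)$.

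The signal $v$ changes $f$ by at most $0.1\beta$. If both outputs had one-step errors at most $\varepsilon_0$ up to time $L$, their common final value would be within $1/2$ of both equilibria. This is impossible. Up to its first larger error, each output stays in $\mathcal X$. ∎

So no dictionary and no decoder, however irregular, makes LTI models of this plant arbitrarily precise. The order $d$ is optimal: a model that stores $x(0)$, the time and the last $L$ inputs is exact for $L$ steps.

### 5.2 The spectral condition cannot be dropped from Theorem 1

Let $f(x)=\operatorname{sat}(2x)$ on $[-1,1]$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. The points $1$ and $-1$ are cousins through $x_0=0$.

If $\varepsilon\le1/2$, a follower at $-1$ never rises above $-1/2$, so it cannot catch a leader at $1$. If $\varepsilon>1/2$, a follower can reach either endpoint from any state and stay there. Its set of reachable states after $N$ steps is an interval, so it is all of $[-1,1]$ for large $N$. Hence $\varepsilon_{\rm LTI}=1/2$.

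Now let $0<\delta\le1/2$, and consider the unstable system
$$z^+=2z+w,\qquad\omega^+=w,\qquad|w|\le2\delta,\qquad g(z,\omega)=\operatorname{sat}(\operatorname{sat}(z-\omega)+\omega),$$
with $\psi(x)=(x,0)$ on $\mathcal X$. (Outside $\mathcal X$, put $\psi(x)=(x,2)$, and redefine $g(x,2)=x$.)

Its output satisfies $|x(t)-\operatorname{sat}z(t)|\le2\delta$ and $|x(t+1)-\operatorname{sat}(2z(t))|\le2\delta$. So its one-step errors are at most $6\delta$. The choice $w=x^+-f(x)$ reproduces any transition of $\mathsf{Sys}_\delta$ and preserves the identity $f(x(t))=\operatorname{sat}(2z(t))$. By Lemma 1, this is a strict $6\delta$-abstraction. Thus an unstable mode can store a bit that is written once by noise.

### 5.3 The features of the construction can be necessary

Let $\mathcal X$ be the unit circle in $\mathbb C$, $\mathcal U=[-1,1]$, and $f(x,u)=e^{\mathrm iu^2}x$. Proposition 3 gives $\varepsilon$-abstractions of dimension $O(1/\varepsilon)$.

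**Proposition 5.** For this plant, let $\mathsf{LS}\preceq\mathsf{Sys}_\varepsilon$ be any LTI lifted system of dimension $d$, with $\varepsilon>0$.

- (i) Its dimension satisfies $d\ge1/\varepsilon-4$.
- (ii) If $g$ is continuous, then $\varepsilon\ge1/\pi$.
- (iii) If $\psi(f(x,u))\in A\psi(x)+Bu+W$ for all $(x,u)\in\mathcal X\times\mathcal U$, then $\varepsilon\ge|e^{\mathrm i}-1|$.

*Proof.* For $L>d$, let $p$ be a vertex of the polytope $\{p\in[-1,1]^L:\sum_tA^{L-1-t}Bp_t=0\}$. At least $L-d$ of its entries are $\pm1$, so $|p|^2\ge L-d$.

Fix an initial state and a constant disturbance, and apply the input $\sigma p$ with $\sigma\in[0,1]$. The final lifted state does not depend on $\sigma$. Let $e_t(\sigma)$ be the phase error at step $t$, so that $|e_t(\sigma)|\le\pi\varepsilon/2$. Then
$$\Theta(\sigma):=\sigma^2|p|^2+\sum_{t<L}e_t(\sigma)$$
is constant modulo $2\pi$.

For (i), take $L=d+4$ and choose $\sigma$ with $\sigma^2|p|^2=\pi$. Comparing with $\sigma=0$ gives $\pi\le\pi\varepsilon L$.

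For (ii), suppose $\varepsilon<1/\pi$. Then each $e_t$ is continuous in $\sigma$, so $\Theta$ is constant. Hence $L-d\le\pi\varepsilon L$ for all $L>d$, which fails for large $L$.

For (iii), average the inclusions for $u=1$ and $u=-1$. This gives $\psi(e^{\mathrm i}x)\in A\psi(x)+W$, so the output can move from $x$ to $e^{\mathrm i}x$ under zero input. ∎

The inclusion in (iii) is the usual Koopman over-approximation condition. It corresponds to the refinement map $\psi^{-1}$. For this plant, the general refinement maps of Aspeel and Ozay therefore achieve every precision, whereas $\psi^{-1}$ cannot go below a fixed one with any lifting function or output map.

## 6. Conclusion and Future Directions

For continuous plants on a compact invariant set with compact convex input set, the best precision of strict LTI abstractions with spectral radius at most one is the value of a synchronization game. For plants with an asymptotically stable operating point and dense reachable set, the game also decides whether unrestricted LTI abstractions can be arbitrarily precise. The limit on such abstractions comes from robust memory in the plant, and fading memory is not necessary.

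Three questions remain open: an exact formula that allows unstable modes and non-strict abstractions, a characterization for continuous output maps, and the corresponding theory for bilinear lifted dynamics.

## References

Aspeel, A. and Ozay, N. (2024). A simulation preorder for Koopman-like lifted control systems. arXiv:2401.14909.

Bainier, G., Chaillet, A., Sepulchre, R., and Franci, A. (2026). State-space fading memory. arXiv:2603.23814.

Balim, H., Aspeel, A., Liu, Z., and Ozay, N. (2023). Koopman-inspired implicit backward reachable sets for unknown nonlinear systems. *IEEE Control Systems Letters*, 7.

Boyd, S. and Chua, L.O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11).

Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. American Mathematical Society.

Heeg, J. and Worthmann, K. (2026). Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290.

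Korda, M. and Mezić, I. (2018). Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93.

Lai, Y.-C. and Grebogi, C. (1993). Synchronization of chaotic trajectories using control. *Physical Review E*, 47.

Liu, J. (2017). Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. In *Hybrid Systems: Computation and Control*.

Liu, Z., Ozay, N., and Sontag, E.D. (2023). Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. arXiv:2312.17045.

Richeson, D. and Wiseman, J. (2008). Chain recurrence rates and topological entropy. *Topology and its Applications*, 156.

Shang, X., Haseli, M., Cortés, J., and Zheng, Y. (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.

Sontag, E.D. (1984). An algebraic approach to bounded controllability of linear systems. *International Journal of Control*, 39(1).

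Volkov, M.V. (2008). Synchronizing automata and the Černý conjecture. In *Language and Automata Theory and Applications*.

Williams, M.O., Kevrekidis, I.G., and Rowley, C.W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *Journal of Nonlinear Science*, 25.

## Appendix A. Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, listed with multiplicity. Choose an integer $K\ge1/\kappa$, and put $n_j=(K+1)^{j-1}$. The monic polynomial
$$q_j(\zeta)=\zeta^{Kn_j}-\frac1K\sum_{k=1}^K\lambda_j^{kn_j}\zeta^{(K-k)n_j}$$
vanishes at $\lambda_j$. Its non-leading coefficients have modulus at most $1/K$, because $|\lambda_j|\le1$.

The product $q=q_1\cdots q_d$ is divisible by the characteristic polynomial of $A$, so $q(A)=0$. Expansions in base $K+1$ are unique, so each coefficient of $q$ arises from at most one choice of a term in each factor. Hence $q$ is monic, and its other coefficients have modulus at most $1/K$. Since $A$ is real, taking real parts of the coefficients concludes the proof. ∎

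*Proof of Lemma 4.* By the Cayley–Hamilton theorem, the subspace
$$\mathcal N=\Big\{r\in\mathbb R^M:\sum_{k<M}r_kA^{M-1-k}=0\Big\}$$
has codimension at most $d$. Let $P$ be the orthogonal projector onto $\mathcal N^\perp$, and let $e_0,\dots,e_{M-1}$ be the standard basis. Since $\sum_s|Pe_s|^2=\operatorname{tr}P\le d$, some $s$ satisfies $|Pe_s|\le\sqrt{d/M}$.

Put $r=e_s-Pe_s\in\mathcal N$ and $v(t)=-\sum_k(Pe_s)_k\,p_{t-k}$. Then $v(t)$ lies in $E_{\mathcal U}$, vanishes for $t\ge L$, and satisfies the stated bound. Moreover, $p_{t-s}+v(t)=\sum_kr_kp_{t-k}$. Therefore
$$\sum_{t<L}A^{L-1-t}B\big(p_{t-s}+v(t)\big)=\Big(\sum_{k<M}r_kA^{M-1-k}\Big)\sum_{i<T}A^{T-1-i}Bp_i=0.\qquad∎$$
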